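\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The concavification gap in expected utility optimization with uncertain time horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Replacing a non-concave utility by its concave envelope can overstate the value of an investment problem with a random time horizon. We measure the error by the factor of initial capital that compensates for it. The market is a complete Brownian one with deterministic coefficients, a non-vanishing market price of risk $\theta$ and an interest rate $0\le r\le \bar r|\theta|^2$. Utilities are increasing, right-continuous, finite at zero and of sublinear growth. For every horizon independent of the market and every utility with at most $N$ concavification intervals, we prove that the factor is at most $2+CN\sqrt{1+\bar r}$, where $C$ is an absolute constant. The bound is uniform in the law of the horizon, the size of the non-concavities and the initial wealth. Its order is optimal in $N$ and in $\bar r$ separately. The proof rests on a tail inequality for exponential functionals of Brownian motion that holds uniformly in the weight measure. We also treat bounded horizons that depend on the market without anticipating it. Among these, concavification is exact for all utilities if and only if the horizon is a stopping time, and the factor can be infinite even for a standard option compensation scheme.

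\medskip
\noindent\emph{Keywords and phrases.} non-concave utility, uncertain time horizon, concavification, goal reaching, exponential functionals of Brownian motion.

\noindent\emph{AMS Classification.} 91G10, 93E20, 60G15, 60G40.
\end{abstract}

\section{Introduction}

Option-type compensation, participating insurance contracts and wealth targets all lead to expected utility problems whose objective $U$ is not concave. The standard way to solve them is to replace $U$ by its concave envelope $U^c$. For a fixed horizon in a complete atomless market this does not change the value, see Aumann and Perles \cite{AP}, Carpenter \cite{Car} and Reichlin \cite{Rei}. Dehm, Nguyen and Stadje \cite{DNS} found that the principle fails when the horizon is a discrete random variable independent of the market. The reason is that wealth has to cross the region $\{U<U^c\}$, and the investor may be stopped while it is there.

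In this work, we ask how large the resulting error can be, and for which horizons there is none.

We first recall the related literature. Investment with an uncertain lifetime goes back to Yaari \cite{Yaa}, Merton \cite{Mer} and Richard \cite{Ric}. The concave theory for general horizons is due to Blanchet-Scalliet et al.\ \cite{BEJM} and Bouchard and Pham \cite{BP}. The closest work to ours is \cite{DNS}. For horizons with finitely many values it gives optimality conditions and a backward recursion, shows a strict gap between the two values in the independent case (Proposition 4.4 there), and shows that concavification works for stopping times (Section 6 there). It does not bound the gap. Maximizing the probability of reaching a goal by an exponential time is studied by Browne \cite{Bro} and Bayraktar and Young \cite{BY}, and with competing goals by Campbell et al.\ \cite{CCP}. Concavification also fails under portfolio bounds and under transaction costs, see Dai et al.\ \cite{Dai} and Qian and Yang \cite{QY}, where the value is characterized by an HJB equation. Estimates of a convexification gap are classical for static separable programs, see Aubin and Ekeland \cite{AE}. We are not aware of an estimate that is uniform over random horizons.

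We measure the gap in money, as the least factor $\kappa$ such that the true problem with capital $\kappa x$ is always worth as much as the concavified problem with capital $x$. If an independent horizon takes $n$ values, then $\kappa\le n$, because one can run a separate portfolio for each date. This bound degenerates as the dates are refined, and it says nothing about a continuous lifetime.

We make three contributions. First, in a market with deterministic coefficients, $\theta\ne0$ and $0\le r\le\bar r|\theta|^2$, we prove that
\[
\kappa\le 2+CN\sqrt{1+\bar r}
\]
for \emph{every} independent horizon (Theorem \ref{thm:main}). Here $C$ is absolute, and $N$ counts the concavification intervals $(\alpha,\beta)$ with $\beta>2\alpha$. Option payoffs, S-shaped utilities and single goals have $N\le1$. For these objectives, applied to discounted wealth, the concavified value is therefore correct up to one universal factor of capital. The proof repairs a portfolio for the concave problem by adding $N$ one-touch claims.

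Second, we show that the factor can be arbitrarily close to $N$ when $r=0$, and at least $\sqrt{\bar r/2}$ when $N=1$. In particular, no bound holds for all utilities and all horizons at once. The constant $C$ produced by our proof is large, and we do not optimize it. For an exponential horizon, constant coefficients, $r=0$ and a single goal, we compute $\kappa$ exactly. It is less than $e$, although the unrepaired concavified \emph{strategy} can achieve an arbitrarily small fraction of the optimal success probability.

Third, we turn to horizons correlated with the market, a direction left open in \cite{DNS}. For bounded horizons that do not anticipate the market, concavification is exact for all utilities if and only if the horizon is a stopping time (Theorem \ref{thm:stop}). For one such horizon, no finite factor works for the option payoff of \cite{Car,DNS}. The same can happen with an independent horizon if the market price of risk is random (Theorem \ref{thm:inf}).

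These counterexamples show that martingale arguments alone cannot prove the main theorem. Its source is a Gaussian inequality (Theorem \ref{thm:gauss}). For a Brownian motion $B$ and any measure $G$, the tail of $\int e^{B}dG$ is controlled by the tail of $\sup_t e^{B_t}G[t,t+1)$, with absolute constants. Related asymptotics, for fixed weights and a level tending to infinity, are known for lognormal sums \cite{AR} and for smooth Gaussian fields \cite{Liu}. What we need is uniformity in both the weights and the level. Our proof adapts the double-sum method of Pickands \cite{Pic}.

The paper is organized as follows. Section \ref{sec:model} sets up the model. Section \ref{sec:main} states the main theorem and reduces it to a goal-reaching estimate, which is proved in Section \ref{sec:goal}. Section \ref{sec:exp} treats exponential horizons and gives the lower bounds. Section \ref{sec:dep} deals with market-dependent horizons, and Section \ref{sec:concl} concludes. The Gaussian inequality is proved in the Appendix.

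\section{Financial market and the investment problem}\label{sec:model}

\subsection{The financial market}

Let $W$ be a $d$-dimensional Brownian motion with augmented filtration $\cF=(\cF_t)_{t\ge0}$. There are a bond with interest rate $r_t\ge0$ and $d$ stocks with drift $\mu_t$ and invertible volatility matrix $\sigma_t$. The coefficients $r,\mu,\sigma,\sigma^{-1}$ are deterministic and locally bounded. We assume that $\theta_t:=\sigma_t^{-1}(\mu_t-r_t\one)$ never vanishes and that $\int_0^\infty|\theta_t|^2dt=\infty$. The last condition is no restriction when the horizon is bounded. Put
\[
R_t:=\int_0^tr_sds,\qquad
\xi_t:=\exp\Big(-R_t-\int_0^t\theta_s\cdot dW_s-\frac12\int_0^t|\theta_s|^2ds\Big),\qquad
\bar r:=\sup_{t\ge0}\frac{r_t}{|\theta_t|^2}.
\]
The state price density $\xi$ is a supermartingale. By convention, $\xi_\rho$ and $e^{-R_\rho}$ vanish on $\{\rho=\infty\}$. Utility of discounted wealth corresponds to $\bar r=0$.

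A \emph{horizon} is a random variable $\tau$ with values in $(0,\infty)$ for which $F_t:=\PP(\tau\le t\mid\cF_\infty)$ is $\cF$-adapted. This is the immersion property: $W$ remains a Brownian motion in the progressive enlargement of $\cF$ by $\tau$, see \cite{AJ}. Stopping times and independent times are both covered. In the independent case, $F$ is the distribution function of $\tau$.

\subsection{Utility function}

A \emph{utility} is a nondecreasing, right-continuous function $U:[0,\infty)\to\mathbb R$ with $U(k)/k\to0$ as $k\to\infty$. Its concave envelope $U^c$ is finite, continuous and nondecreasing, and $U^c(0)=U(0)$. The set $\{U<U^c\}$ is a disjoint union of bounded open intervals, on each of which $U^c$ is affine, see \cite[Section 2]{Rei}. We call them \emph{concavification intervals}. Such an interval $(\alpha,\beta)$ is \emph{wide} if $\beta>2\alpha$ and \emph{narrow} otherwise.

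Two examples with exactly one interval are the goal $U=\one_{[1,\infty)}$, for which $U^c(k)=k\wedge1$, and the option compensation utility of \cite{Car,DNS},
\begin{equation}\label{eq:option}
U(k)=\frac{\big(b_0+b_1(k-b_2)^+\big)^{1-\gamma}}{1-\gamma},\qquad b_0,b_1,b_2>0,\quad 0<\gamma<1 .
\end{equation}

\subsection{Admissible strategies and the concavification factor}

Let $\cP(x)$ be the set of nonnegative self-financing wealth processes with initial capital $x$. By martingale representation, $P\in\cP(x)$ if and only if $\xi P$ is a nonnegative $\cF$-local martingale starting at $x$. Strategies that also observe the exit bring nothing new \cite[Lemma 2.1]{DNS}. The value function and the \emph{concavification factor} are
\begin{align*}
V_\tau(x,U)&:=\sup_{P\in\cP(x)}\EE[U(P_\tau)]\in[U(0),\infty],\\
\kappa(\tau,U)&:=\inf\{\kappa\ge1:\ V_\tau(x,U^c)\le V_\tau(\kappa x,U)\text{ for all }x>0\}.
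\end{align*}

For a stopping time $\rho$ with values in $[0,\infty]$, the \emph{one-touch portfolio} $H^\rho$ replicates one unit of money paid at $\rho$ and keeps it in the bond afterwards. Thus $H^\rho_t=\xi_t^{-1}\EE[\xi_\rho\mid\cF_t]$ for $t\le\rho$, and
\begin{equation}\label{eq:touch}
H^\rho\in\cP(\EE[\xi_\rho]),\qquad H^\rho_\tau\ge1\ \text{ on }\{\rho\le\tau\}.
\end{equation}

\section{Concavification with an independent time horizon}\label{sec:main}

The following theorem is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. In the market of Section \ref{sec:model}, assume $\bar r<\infty$. Let $\tau$ be any horizon independent of $W$, and let $U$ be a utility with $N<\infty$ wide concavification intervals and any number of narrow ones. Then, with $\bar\kappa:=2+CN\sqrt{1+\bar r}$,
\[
V_\tau(x,U)\le V_\tau(x,U^c)\le V_\tau(\bar\kappa x,U)\qquad\text{for all }x>0 .
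\]
\end{theorem}

Since $V_\tau(\cdot,U^c)$ is concave, the theorem also bounds the gap in utility at equal capital:
\[
V_\tau(x,U)-U(0)\ge\bar\kappa^{-1}\big(V_\tau(x,U^c)-U(0)\big).
\]
We deduce the theorem from the case of a single goal. For $z\ge0$ let
\[
g(z):=\sup\{\PP(\rho\le\tau):\ \rho\text{ a stopping time with }\EE[\xi_\rho]\le z\}.
\]

\begin{proposition}\label{prop:goal}
There is an absolute constant $C$ such that, if $\bar r<\infty$ and $\tau$ is independent of $W$, then
\[
\EE[P_\tau\wedge1]\le g\big(C\sqrt{1+\bar r}\,x\big)\qquad\text{for all }x>0\text{ and }P\in\cP(x).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the second inequality needs proof. Let $(\alpha_i,\beta_i)$, $1\le i\le N$, be the wide intervals, and put
\[
\Delta_i:=U(\beta_i)-U(\alpha_i),\qquad L_i(k):=\frac{(k\wedge\beta_i-\alpha_i)^+}{\beta_i-\alpha_i}\le\frac{k}{\beta_i}\wedge1 .
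\]
Let $\underline U\le U$ be equal to $U(\alpha_i)$ on each $(\alpha_i,\beta_i)$ and to $U$ elsewhere. The functions
\[
U_0:=U^c-\sum_i\Delta_iL_i,\qquad \underline U_0:=\underline U-\sum_i\Delta_i\one_{[\beta_i,\infty)}
\]
are nondecreasing, and they agree outside the narrow intervals. If $k$ lies in a narrow interval $(\alpha,\beta)$, then $2k>\beta$, so $\underline U_0(2k)\ge\underline U_0(\beta)=U_0(\beta)\ge U_0(k)$. Hence $\underline U_0(2k)\ge U_0(k)$ for every $k\ge0$.

Fix $P\in\cP(x)$ and $\varepsilon>0$. Proposition \ref{prop:goal}, applied to $P/\beta_i$, gives stopping times $\rho_i$ with
\[
\beta_i\EE[\xi_{\rho_i}]\le C\sqrt{1+\bar r}\,x,\qquad \PP(\rho_i\le\tau)\ge\EE[L_i(P_\tau)]-\varepsilon .
\]
By \eqref{eq:touch}, the wealth process
\begin{equation}\label{eq:repair}
\widetilde P:=2P+\sum_{i=1}^N\beta_iH^{\rho_i}
\end{equation}
has initial capital at most $\bar\kappa x$, and
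\[
U(\widetilde P_\tau)\ge\underline U_0(2P_\tau)+\sum_i\Delta_i\one_{\{\rho_i\le\tau\}}\ge U_0(P_\tau)+\sum_i\Delta_i\one_{\{\rho_i\le\tau\}} .
\]
Therefore $\EE[U(\widetilde P_\tau)]\ge\EE[U^c(P_\tau)]-\varepsilon\sum_i\Delta_i$. Let $\varepsilon\downarrow0$ and take the supremum over $P$.
\end{proof}

\section{Reaching a goal before an independent time horizon}\label{sec:goal}

The deterministic time change $t\mapsto\int_0^t|\theta_s|^2ds$ preserves $\bar r$, the function $g$ and the independence of $\tau$. So in this section we assume
\[
|\theta_t|=1,\qquad 0\le r_t\le\bar r .
\]
Put $B_t:=\int_0^t\theta_s\cdot dW_s+t$, so that $\xi_t^{-1}=\exp(B_t-t/2+R_t)$. Let $\QQ$ be the measure on the path space of $B$ under which $B$ is a standard Brownian motion. If $\rho$ is a stopping time of $B$ and $Y\ge0$ is determined by $B$ up to $\rho$, then Girsanov's theorem gives
\begin{equation}\label{eq:girs}
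\EE[\xi_\rho Y]=\EE^\QQ[e^{-R_\rho}Y].
\end{equation}

The next inequality is proved in the Appendix.

\begin{theorem}\label{thm:gauss}
There is an absolute constant $K\ge1$ such that every locally finite measure $G$ on $[0,\infty)$ satisfies
\[
\QQ\Big(\int_{[0,\infty)}e^{B_t}G(dt)>K\Big)\le K\,\QQ\Big(\sup_{t\ge0}e^{B_t}G[t,t+1)>1\Big).
\]
\end{theorem}

The function $t\mapsto G[t,t+1)$ is left-continuous, so the supremum may be taken over rational $t$. We need a discounted version. Define $t^+>t$ by $t^++R_{t^+}=t+R_t+1$. Then
\[
(1+\bar r)^{-1}\le t^+-t\le1,\qquad R_{t^+}-R_t\le1 .
\]

\begin{lemma}\label{lem:disc}
Put $L:=\sqrt{2(1+\bar r)}$ and $\varepsilon_0:=1/(4KL)$. For a locally finite measure $G$ on $[0,\infty)$, let
\[
\rho_0:=\inf\Big\{t:\int_{[0,t]}e^{B}dG>1\Big\},\qquad \rho^*:=\inf\{t:\ e^{B_t}G[t,t^+]\ge\varepsilon_0\}.
\]
Then $\EE^\QQ[e^{-R_{\rho_0}}]\le K_1\EE^\QQ[e^{-R_{\rho^*}}]$ for an absolute constant $K_1$.
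\end{lemma}

Note that $t\mapsto G[t,t^+]$ is upper semicontinuous, so the infimum defining $\rho^*$ is attained when it is finite.

\begin{proof}
For rational $v\ge0$ let
\[
\zeta_v:=\min\{t\in[v,v+1]:\ e^{B_v}G[v,t]\ge1/K\},
\]
with $\min\emptyset=\infty$. This is a function of $B_v$. Put $\zeta:=\inf_v\zeta_v$. Theorem \ref{thm:gauss}, applied to the restriction of $KG$ to $[0,t]$, gives $\QQ(\rho_0<t)\le K\QQ(\zeta\le t)$. Taking limits from the left, we get $\QQ(\rho_0<t)\le K\QQ(\zeta<t)$ for $0<t\le\infty$. The function $s\mapsto e^{-R_s}\one_{\{s<\infty\}}$ is a mixture of the indicators $\one_{\{s<t\}}$. Hence
\begin{equation}\label{eq:zeta}
\EE^\QQ[e^{-R_{\rho_0}}]\le K\,\EE^\QQ[e^{-R_\zeta}]=K\,\EE^\QQ\Big[\sup_ve^{-R_{\zeta_v}}\Big].
\end{equation}

Let $M_v:=\EE^\QQ[e^{-R_{\rho^*}/2}\mid B_s,\,s\le v]$. We claim that $M_v\ge c\,e^{-R_{\zeta_v}/2}$ for an absolute $c>0$. Condition on the path up to $v$ and suppose $\zeta_v<\infty$. Set $v_0:=v$ and $v_{i+1}:=v_i^+$, and let $n$ be the last index with $v_n\le\zeta_v$. Since $v_n\le v+1$,
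\begin{equation}\label{eq:vi}
v_i-v\ge\frac{i}{1+\bar r},\qquad R_{\zeta_v}-R_{v_i}\ge n-i-1,\qquad 0\le i\le n.
\end{equation}
Put $h_i:=\min(i,n-i)/L$. Then $\sum_{i=0}^ne^{-h_i}\le2(1+L)\le4L$. The intervals $[v_i,v_i^+]$, $0\le i\le n$, cover $[v,\zeta_v]$, so some $i$ satisfies
\[
e^{B_v+h_i}G[v_i,v_i^+]\ge\varepsilon_0 .
\]
For this $i$, the event $\{B_{v_i}-B_v\ge h_i\}$ implies $\rho^*\le v_i$. By \eqref{eq:vi}, $h_i^2\le(v_i-v)(n-i)/2$. A standard normal variable exceeds $z\ge0$ with probability at least $c'e^{-z^2}$, where $c'\in(0,1)$ is absolute. So the event has conditional probability at least $c'e^{-(n-i)/2}$. Using \eqref{eq:vi} again,
\[
M_v\ge c'e^{-(n-i)/2}e^{-R_{v_i}/2}\ge c'e^{-1/2}e^{-R_{\zeta_v}/2},
\]
which is the claim. By \eqref{eq:zeta} and Doob's $L^2$ inequality,
\[
\EE^\QQ[e^{-R_{\rho_0}}]\le Kc^{-2}\,\EE^\QQ\big[\sup_vM_v^2\big]\le4Kc^{-2}\,\EE^\QQ[e^{-R_{\rho^*}}].\qedhere
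\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:goal}]
\emph{Step 1: an upper bound for the concave problem.} With $G(dt):=e^{R_t-t/2}dF_t$, define
\[
A_t:=\int_{[0,t]}\xi^{-1}dF=\int_{[0,t]}e^{B}dG,\qquad T(s):=\inf\{t:A_t>s\},
\]
\[
c(s):=\EE[\xi_{T(s)}],\qquad D(y):=\int_y^\infty c(s)\,ds .
\]
The process $A$ is the accumulated multiplier that appears in the optimality conditions of \cite{BEJM,BP,DNS}, for a marginal utility equal to one. The function $c$ is nonincreasing, because $\xi$ is a supermartingale. For a nonnegative optional process $Y$, the change of variable $t=T(s)$ gives
\begin{equation}\label{eq:clock}
\EE[Y_\tau]=\EE\int Y_t\,\xi_t\,dA_t=\int_0^\infty\EE[\xi_{T(s)}Y_{T(s)}]\,ds .
\end{equation}
Take $Y=P\wedge1$. The last integrand is at most $x$ by optional sampling, and it is also at most $c(s)$. Thus
\begin{equation}\label{eq:upper}
\EE[P_\tau\wedge1]\le xy+D(y)\qquad\text{for all }y>0 .
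\end{equation}

\emph{Step 2: a one-touch portfolio that improves on $D(y)$.} Put
\[
\bar C:=\max\{8K_1,\,16e^2/\varepsilon_0\},
\]
which is at most an absolute multiple of $\sqrt{1+\bar r}$. We show that for every $y>0$ some stopping time $\rho$ satisfies
\begin{equation}\label{eq:lower}
\PP(\rho\le\tau)\ge D(y)+\frac{y}{\bar C}\,\EE[\xi_\rho].
\end{equation}
If $\rho\le T(y)$, then \eqref{eq:clock} with $Y_t=\one_{\{\rho\le t\}}$ reads
\[
\PP(\rho\le\tau)=D(y)+\Sigma(\rho),\qquad \Sigma(\rho):=\int_0^y\EE\big[\xi_{T(s)}\one_{\{\rho\le T(s)\}}\big]ds .
\]
So we must bound $\Sigma(\rho)$ from below. We distinguish two cases, according to how fast $c$ decays.

Suppose first that $c(y/2)\ge c(y/4)/(2K_1)$. For $\rho:=T(y/4)$ we have
\[
\Sigma(\rho)\ge\int_{y/4}^{y/2}c(s)\,ds\ge\frac{y}{8K_1}\,c(y/4)=\frac{y}{8K_1}\,\EE[\xi_\rho].
\]

Suppose now that $c(y/2)<c(y/4)/(2K_1)$. Define
\[
\rho^*:=\inf\{t:\ e^{B_t}G[t,t^+]\ge\varepsilon_0y/4\},\qquad\rho:=\rho^*\wedge T(y/2),
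\]
and let $E:=\{\rho^*\le T(y/2),\ \rho^*<\infty\}$. Lemma \ref{lem:disc} for the measure $4G/y$, together with \eqref{eq:girs}, gives $c(y/4)\le K_1\EE[\xi_{\rho^*}]$. Hence $2c(y/2)\le\EE[\xi_{\rho^*}]$. By optional sampling, $\EE[\xi_{\rho^*}\one_{E^c}]\le c(y/2)$. It follows that $\EE[\xi_{\rho^*}\one_E]\ge c(y/2)$, and therefore
\begin{equation}\label{eq:cost}
\EE[\xi_\rho]\le\EE[\xi_{\rho^*}\one_E]+c(y/2)\le2\,\EE[\xi_{\rho^*}\one_E].
\end{equation}
On $E$ we have $\rho=\rho^*$ and $A_{\rho-}\le y/2$. With conditional $\QQ$-probability at least $1/2$, the path $B$ stays above $B_\rho-1$ on $[\rho,\rho+1]$. In that case $A_{\rho^+}-A_{\rho-}\ge\varepsilon_0y/(4e)$. Consequently, all $s$ in a subinterval of $[0,y]$ of length $\varepsilon_0y/(4e)$ satisfy $\rho\le T(s)\le\rho^+$, and so $e^{-R_{T(s)}}\ge e^{-1}e^{-R_\rho}$. By \eqref{eq:girs} and \eqref{eq:cost},
\[
\Sigma(\rho)\ge\frac{\varepsilon_0y}{8e^2}\,\EE^\QQ[e^{-R_{\rho^*}}\one_E]\ge\frac{\varepsilon_0y}{16e^2}\,\EE[\xi_\rho].
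\]
This proves \eqref{eq:lower} in both cases.

\emph{Step 3: $g$ is concave.} Let $\rho_1,\rho_2$ be stopping times, $w\in(0,1)$ and $\eta>0$. Replace $\rho_i$ by $\rho_i\vee\eta$. This does not raise the cost, and it lowers the success probability by at most $\PP(\tau<\eta)$. The four measures $E\mapsto\PP(E\cap\{\rho_i\le\tau\})$ and $E\mapsto\EE[\xi_{\rho_i}\one_E]$ are atomless on $\cF_\eta$. By Lyapunov's convexity theorem, some $E\in\cF_\eta$ carries the fraction $w$ of each. The stopping time equal to $\rho_1$ on $E$ and to $\rho_2$ off $E$ then has the averaged cost and the averaged success probability. Concavity follows as $\eta\downarrow0$.

\emph{Step 4: conclusion.} Let $y/\bar C\ge0$ be a supergradient of $g$ at $\bar Cx$. If $y=0$, then $g(\bar Cx)\ge g(1)=1$ and there is nothing to prove. Otherwise take $\rho$ from \eqref{eq:lower}. By \eqref{eq:upper},
\[
g(\bar Cx)\ge\PP(\rho\le\tau)-\frac{y}{\bar C}\big(\EE[\xi_\rho]-\bar Cx\big)\ge D(y)+xy\ge\EE[P_\tau\wedge1].\qedhere
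\]
\end{proof}

\section{Example for exponential time horizon}\label{sec:exp}

In this section the coefficients are constant, time is measured so that $|\theta|=1$, and $\tau$ is independent and exponential with rate $\lambda$. Define $p\in(0,1)$ and $\nu$ by
\[
\lambda=pr+\frac{p}{2(1-p)},\qquad\nu:=\frac1{1-p}.
\]
Let $\widehat P\in\cP(x)$ be the constant-proportion portfolio $d\widehat P=\widehat P\,((r+\nu)dt+\nu\,\theta\cdot dW)$. By It\^o's formula, $e^{-\lambda t}P_t^p$ is a supermartingale for every wealth process $P$ and a martingale for $\widehat P$. Following $\widehat P$ until it hits $1$ is therefore optimal for the goal, and
\begin{equation}\label{eq:goalvalue}
V_\tau(x,\one_{[1,\infty)})=g(x)=(x\wedge1)^p ,
\end{equation}
as in \cite{Bro} and \cite[Theorem 3.1]{BY}.

The equation $z(r+\nu)+\frac12\nu^2z(z-1)=\lambda$ has the roots $p$ and $-q$, where $q:=2\lambda/(p\nu^2)$. So $\log(\widehat P_\tau/x)$ has a two-sided exponential law, and
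\begin{equation}\label{eq:pareto}
\PP(\widehat P_\tau>k)=\frac{q}{p+q}\Big(\frac xk\Big)^p,\qquad k\ge x .
\end{equation}
If $r=0$, then $\nu=1+2\lambda$ and $q=1-p$.

\subsection{The exact factor for a single goal}

\begin{proposition}\label{prop:exact}
Let $r=0$. Then
\[
\kappa(\tau,\one_{[1,\infty)})=\kappa_\nu:=\Big(\frac{\nu^\nu}{\Gamma(\nu+1)}\Big)^{1/(\nu-1)}<e,
\]
and $\kappa_\nu\to e$ as $\lambda\to\infty$. A utility with $N$ concavification intervals in total satisfies $\kappa(\tau,U)\le1+\kappa_\nu N$.
\end{proposition}

\begin{proof}
We use the notation of Section \ref{sec:goal}. Here $A_\infty=\lambda\int_0^\infty e^{B_t-\nu t/2}dt$. Dufresne's identity \cite{Duf} states that, under $\QQ$, this integral has the law of $2/Z_\nu$, where $Z_\nu$ is a standard gamma variable with shape $\nu$. Hence
\[
c(y)=\QQ(A_\infty>y)=\QQ\Big(Z_\nu<\frac{\nu-1}{y}\Big)\le\frac{(\nu-1)^\nu}{\Gamma(\nu+1)}\,y^{-\nu},
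\]
and the two sides are asymptotically equal as $y\to\infty$. Insert this bound in \eqref{eq:upper} and minimize over $y$. For $U^c(k)=k\wedge1$ we obtain
\begin{equation}\label{eq:concexp}
V_\tau(x,U^c)\le\nu\,\Gamma(\nu+1)^{-1/\nu}x^p=(\kappa_\nu x)^p .
\end{equation}
The portfolio $H^{T(y)}$ has capital $x=c(y)$ and is bounded by $1$. By \eqref{eq:clock}, it gives equality in \eqref{eq:upper}. Letting $y\to\infty$ shows that the two sides of \eqref{eq:concexp} are asymptotically equal as $x\downarrow0$. With \eqref{eq:goalvalue}, this identifies the factor.

The function $\nu\log\nu-\log\Gamma(\nu+1)$ vanishes at $\nu=1$. Its derivative $1+\log\nu-(\Gamma'/\Gamma)(\nu+1)$ is smaller than $1$ and tends to $1$. Thus $\kappa_\nu<e$ and $\kappa_\nu\to e$. For the last claim, repeat the proof of Theorem \ref{thm:main}, treating every interval as wide and using $P$ in place of $2P$ in \eqref{eq:repair}.
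\end{proof}

The proof also shows why a repair such as \eqref{eq:repair} is needed. The concavified optimizer $H^{T(y)}$ stays strictly below $1$ before $T(y)$, so it meets the goal with probability $D(y)$. As $x\downarrow0$, this is asymptotically the fraction $\Gamma(\nu+1)^{-1/\nu}$ of the optimal probability $x^p$. That fraction tends to zero as $\lambda\to\infty$.

For illustration, take the Sharpe ratio $0.25$ and the mean horizon $7.5$ used in \cite{DNS}, with an exponential law and discounted wealth. Then $\nu\approx5.27$ and $\kappa_\nu\approx2.27$. The factor for the option utility \eqref{eq:option} is below $3.3$. For a distant goal, the concavified strategy achieves about $37\%$ of the optimal success probability.

\subsection{Lower bounds}

\begin{proposition}\label{prop:sharp}
\emph{(i)} Let $r=0$, $N\ge1$ and $\kappa_0<N$. There are a rate $\lambda$ and a bounded utility $U$ with exactly $N$ concavification intervals such that $\kappa(\tau,U)\ge\kappa_0$.

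\emph{(ii)} If $r=\lambda=\bar r>0$, then $\kappa(\tau,\one_{[1,\infty)})\ge\sqrt{\bar r/2}$.
\end{proposition}

\begin{proof}
(i) We may assume $\kappa_0>1$. Choose $c_0>1$ with $c_0\kappa_0<N$. Take $\lambda$ so large, that is, $p$ so close to $1$, that the numbers
\[
c_i:=c_{i-1}^{\,p}(c_{i-1}-1)^{1-p},\qquad1\le i\le N,
\]
all exceed $1$. For large $b$, put $\beta_0:=0$, $\beta_i:=b^i$ for $1\le i\le N$, and $\beta_{N+1}:=\infty$. Let $U:=\beta_i^p$ on $[\beta_i,\beta_{i+1})$. Then $U^c$ interpolates $k^p$ linearly between $\beta_0,\dots,\beta_N$ and is constant afterwards. By \eqref{eq:pareto} with $x=1$,
\begin{equation}\label{eq:N}
V_\tau(1,U^c)\ge\sum_{i=1}^N\frac{\beta_i^p-\beta_{i-1}^p}{\beta_i-\beta_{i-1}}\int_{\beta_{i-1}}^{\beta_i}\PP(\widehat P_\tau>k)\,dk\longrightarrow N\qquad(b\to\infty).
\end{equation}

To bound the true value, let $v(k):=c_0k^p$ on $[0,\beta_1]$. As long as $v(\beta_i)>\beta_i^p$, extend $v$ from $\beta_i$ to $\beta_{i+1}$ by $v(k):=\beta_i^p+\gamma_i(k-a_i)^p$, where
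\[
\beta_i-a_i=\frac{p\,(v(\beta_i)-\beta_i^p)}{v'(\beta_i)},\qquad
\gamma_i=\big(v(\beta_i)-\beta_i^p\big)^{1-p}\Big(\frac{v'(\beta_i)}p\Big)^p .
\]
These choices make $v$ continuously differentiable on $(0,\infty)$. By induction on $i$, as $b\to\infty$, both $v(\beta_i)/\beta_i^p$ and $v'(\beta_i)/(p\beta_i^{p-1})$ tend to $c_{i-1}>1$, the ratio $a_i/\beta_i$ stays bounded, and $\gamma_i\to c_i$. So for large $b$ the construction defines $v$ on all of $[0,\infty)$.

On each piece, $v''<0$ and $(v')^2/(2|v''|)=\lambda(v-U)$. For $P\in\cP(x)$ and $\eta>0$, It\^o's formula shows that
\[
e^{-\lambda t}v(P_t+\eta)+\int_0^t\lambda e^{-\lambda s}U(P_s)\,ds
\]
is a nonnegative local supermartingale. Letting $\eta\downarrow0$ gives $V_\tau(x,U)\le v(x)$. For large $b$, \eqref{eq:N} now yields $V_\tau(\kappa_0,U)\le c_0\kappa_0<V_\tau(1,U^c)$.

(ii) Here $2\lambda=p\nu^2$, so $q=1$ and $\nu\ge\sqrt{2\bar r}$. By \eqref{eq:pareto}, for $x<1$,
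\[
\EE[\widehat P_\tau\wedge1]\ge\frac{x^p-x}{1-p^2}\ge\frac\nu2\,(x^p-x).
\]
Compare with \eqref{eq:goalvalue} and let $x\downarrow0$. Every valid factor $\kappa\ge1$ satisfies $\kappa\ge\kappa^p\ge\nu/2\ge\sqrt{\bar r/2}$.
\end{proof}

Both utilities are bounded and nonnegative, so replacing $\tau$ by $\tau\wedge T$ changes every value by at most $e^{-\lambda T}\sup U$. Bounded horizons therefore come arbitrarily close to these lower bounds.

\section{Optimal investment with a market-dependent time horizon}\label{sec:dep}

We return to the general market and horizon of Section \ref{sec:model}. The first result identifies the horizons without a gap. Its ``if'' part is the classical argument of \cite{AP,Rei}, see also \cite[Section 6]{DNS}. The new part is the converse.

\begin{theorem}\label{thm:stop}
Let $\tau$ be a horizon bounded by a constant $T$. Then $V_\tau(x,U)=V_\tau(x,U^c)$ for all $x>0$ and all utilities $U$ if and only if $\tau$ is almost surely equal to an $\cF$-stopping time. For the ``only if'' part it suffices to test $U(k)=(k\wedge1)^2$.
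\end{theorem}

\begin{proof}
Let $\tau$ be a stopping time. Then $\cF_\tau$ is atomless, since $\tau>0$ and $W_\eta\one_{\{\tau>\eta\}}$ is $\cF_\tau$-measurable for every $\eta>0$. Let $P\in\cP(x)$ and let $(\alpha,\beta)$ be a concavification interval. By Lyapunov's theorem, on the event $\{\alpha<P_\tau<\beta\}$ we can replace $P_\tau$ by an $\cF_\tau$-measurable variable with values in $\{\alpha,\beta\}$, without changing its mean or its price. Doing so for every interval gives a claim $X$ with $\EE[\xi_\tau X]\le x$ and $\EE[U(X)]=\EE[U^c(P_\tau)]$. This claim can be replicated, so the values agree.

Conversely, suppose that $\tau$ is not almost surely a stopping time. Take $U(k)=(k\wedge1)^2$, so that $U^c(k)=k\wedge1$. The stopping time $\zeta:=\inf\{t:F_t>0\}$ satisfies $\zeta\le\tau$, and hence $\PP(\zeta<\tau)>0$. Put $Z:=1/\xi$. By immersion,
\[
\EE[Z_\tau\mid\cF_\zeta]-Z_\zeta=\EE\Big[\int_\zeta^\tau Z_t(r_t+|\theta_t|^2)\,dt\,\Big|\,\cF_\zeta\Big],
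\]
which is strictly positive with positive probability. So there are $y,\delta>0$ for which
\[
E:=\big\{Z_\zeta\le y<\EE[Z_\tau\wedge\delta^{-1}\mid\cF_\zeta]\big\}
\]
has positive probability. At time $\zeta$, replicate the amount $1$ on $\{Z_\zeta>y\}$, the amount $\delta Z_\zeta$ on $E$, and zero elsewhere. Afterwards, hold the bond in the first case and the portfolio $\delta Z$ in the second. This costs $x:=\EE[\xi_\zeta\one_{\{Z_\zeta>y\}}]+\delta\PP(E)>0$, and it shows that
\begin{equation}\label{eq:strict}
V_\tau(x,U^c)>\PP(Z_\zeta>y)+\delta y\,\PP(E)=xy+\EE[(1-y\xi_\zeta)^+].
\end{equation}

Assume that $V_\tau(x,U)=V_\tau(x,U^c)$, and choose $P^n\in\cP(x)$ with $\EE[U(P^n_\tau)]\to V_\tau(x,U^c)$. Then
\begin{equation}\label{eq:nogap}
\EE\int(U^c-U)(P_t^n)\,dF_t=\EE[(U^c-U)(P^n_\tau)]\longrightarrow0 .
\end{equation}
Fix $\varepsilon\in(0,1/2)$ and $\eta>0$, and let $\rho_n:=\inf\{t\ge\zeta:P^n_t\notin(\varepsilon,1-\varepsilon)\}$. We have $U^c-U\ge\varepsilon(1-\varepsilon)$ on $(\varepsilon,1-\varepsilon)$, and $F_{\zeta+\eta}>0$ almost surely. So \eqref{eq:nogap} implies that the event $E_n:=\{\rho_n\le\tau\wedge(\zeta+\eta)\}$ has probability tending to one.

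Split $E_n$ into $E_n^0$, where $P^n_{\rho_n}\le\varepsilon$, and $E_n^1$, where $P^n_{\rho_n}\ge1-\varepsilon$. Optional sampling in the enlarged filtration gives $\EE[\xi_\tau P^n_\tau\one_{E_n^0}]\le\varepsilon$ and $(1-\varepsilon)\EE[\xi_{\rho_n}\one_{E_n^1}]\le x$. Since $U(k)\le\sqrt k$, the Cauchy--Schwarz inequality yields
\[
\EE[U(P_\tau^n)\one_{E_n^0}]\le\sqrt{\varepsilon\,\EE[Z_\tau]},
\]
where $\EE[Z_\tau]<\infty$ because $\tau\le T$. Moreover,
\[
\PP(E_n^1)\le\frac{xy}{1-\varepsilon}+\EE\Big[\big(1-y\min_{\zeta\le t\le\zeta+\eta}\xi_t\big)^+\Big].
\]
Let $n\to\infty$ and then $\varepsilon,\eta\downarrow0$. We obtain $V_\tau(x,U^c)\le xy+\EE[(1-y\xi_\zeta)^+]$, which contradicts \eqref{eq:strict}.
\end{proof}

The second result shows that neither the independence of the horizon nor the deterministic coefficients can be dropped from Theorem \ref{thm:main}. In case (i), the investor leaves as soon as the growth-optimal portfolio $1/\xi$ has risen to a private random level.

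\begin{theorem}\label{thm:inf}
Let $U$ be a non-constant utility with $\int_{(0,\infty)}k^{-1}dU(k)<\infty$, for instance a goal or the option utility \eqref{eq:option}. Then $\kappa(\tau,U)=\infty$ in each of the following cases.

\emph{(i)} The market is that of Section \ref{sec:model}, and $\tau=T\wedge\inf\{t:\xi_t\le\Upsilon\}$, where $T>0$ and $\Upsilon$ is uniform on $(0,1)$ and independent of $W$.

\emph{(ii)} The horizon is independent and exponential with rate $1$. The market has $d=1$, $r=0$, $\sigma=1$ and the bounded random market price of risk $\theta=2-Y$, where
\[
dY_t=Y_t\big((\theta_t^2-1)\,dt+\theta_t\,dW_t\big),\qquad Y_0=1 .
\]
\end{theorem}

\begin{proof}
Let $A_t:=\int_{[0,t]}\xi^{-1}dF$. We first check that in both cases
\begin{equation}\label{eq:two}
\PP(\tau\ge t\mid\cF_\infty)\le2\xi_t\ \text{ for all }t,\qquad\PP(A_\infty\ge m)>0\ \text{ for all }m .
\end{equation}
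In case (i), the conditional survival probability is $\min_{s\le t}\xi_s$ for $t\le T$, and $A_T\ge-\log\min_{s\le T}\xi_s$. In case (ii), $Y$ is positive, and $d\theta=Y\,dt-\theta\,(Y\theta\,dt+Y\,dW)$ shows that $\theta$ is positive too. Hence $Y_t=e^{-t}/\xi_t$ stays in $(0,2)$. As a diffusion that is non-degenerate on $(0,2)$, it stays in $[1/2,3/2]$ on any bounded time interval with positive probability. Since $A_t=\int_0^tY_sds$, \eqref{eq:two} follows.

Let $P\in\cP(x)$ and $\rho:=\inf\{t:P_t\ge k\}$. Then $\PP(P_\tau\ge k)\le\PP(\rho\le\tau)\le2\EE[\xi_\rho]\le2x/k$. Therefore
\begin{equation}\label{eq:linear}
V_\tau(x,U)-U(0)\le2x\int_{(0,\infty)}k^{-1}dU(k).
\end{equation}
Next let $E:=\{A_\infty\ge m\}$ and $P_t:=\PP(E\mid\cF_t)/(\xi_t\PP(E))$. Then $P\in\cP(1)$, and by optional projection $\EE[P_\tau]=\EE[A_\infty\mid E]\ge m$. We have $U^c(k)-U(0)\ge c\,(k\wedge1)$ with $c:=U^c(1)-U(0)>0$. Using the wealth process $xP$ and monotone convergence, we get
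\[
\liminf_{x\downarrow0}\frac{V_\tau(x,U^c)-U(0)}x\ge c\,m .
\]
As $m$ is arbitrary, \eqref{eq:linear} rules out every finite factor.
\end{proof}

\section{Conclusion}\label{sec:concl}

In the deterministic-coefficient market of Section \ref{sec:model}, the reliability of concavification depends on how the horizon relates to the market. Among bounded non-anticipating horizons, it is exact for all utilities precisely for stopping times. For independent horizons and $\bar r<\infty$, it gives the value up to a factor $2+CN\sqrt{1+\bar r}$ of initial capital, whatever the law of the horizon. For market-dependent horizons, it can be wrong by an unbounded factor even when $N=1$.

Several quantitative questions remain. We have not found the best constant for a single goal with $r=0$, which is at least $e$ by Proposition \ref{prop:exact}. Our upper and lower bounds have the same order in $N$ and in $\bar r$ separately, but we have not determined the joint order. It would also be useful to know which independent horizons admit a bound that is free of $N$.

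\section{Appendix}

We prove Theorem \ref{thm:gauss}. Let $\Psi$ be the standard normal tail function. Its hazard rate at $z$ lies between $z$ and $z^++1$, so
\begin{equation}\label{eq:mills}
\Psi(z+w)\le e^{-zw}\Psi(z),\qquad\Psi(z-w)\le e^{(z+1)w}\Psi(z),\qquad z,w\ge0 .
\end{equation}
Let $X,X'$ be jointly normal with mean $0$, variance $1$ and correlation $\chi\in[0,1]$. Consider $X+X'$ and note that $\sqrt{2/(1+\chi)}\ge1+(1-\chi)/4$. This gives
\begin{equation}\label{eq:biv}
\QQ(X\ge z,\ X'\ge z')\le\Psi\Big(\big(1+\tfrac{1-\chi}4\big)\min(z,z')\Big),\qquad z,z'\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
Let $\Theta$ be the set of paths with $\sup_te^{B_t}G[t,t+1)>1$. If $\QQ(\Theta)=0$, then $G$ is a mass of at most one at the origin, and the claim is trivial. If $\QQ(\Theta)\ge\Psi(a_0)$ for an absolute constant $a_0$, it suffices to take $K\ge1/\Psi(a_0)$. So we assume
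\[
\QQ(\Theta)=\Psi(a),\qquad a_0<a<\infty,
\]
where $a_0$ is a sufficiently large absolute constant. In particular $G[0,1)\le1$. Below, $C$ denotes absolute constants. We split the integral at $n_0:=\lceil a^8\rceil$.

\emph{Step 1: large times.} Let $h(t):=2t^{1/3}$ for $t\ge n_0$, and let $h$ be linear on $[0,n_0]$ with $h(0)=0$. Then $\int_0^\infty h'(t)^2dt\le6n_0^{-1/3}\le a^{-2}$. By the Cameron--Martin formula, the Neyman--Pearson lemma and \eqref{eq:mills},
\[
\QQ(B+h\in\Theta)\le\Psi(a-1/a)\le e^2\Psi(a).
\]
The probability that $\max_{[n,n+1]}B-B_n>n^{1/3}$ for some integer $n\ge n_0$ is at most $2\sum_{n\ge n_0}\Psi(n^{1/3})\le\Psi(a)$. Outside these two events, the integral of $e^B$ over $[n,n+1)$ is at most $e^{-n^{1/3}}$ for every $n\ge n_0$. Hence
\begin{equation}\label{eq:far}
\QQ\Big(\int_{[n_0,\infty)}e^BdG>1\Big)\le C\Psi(a).
\end{equation}

\emph{Step 2: a grid adapted to $a$.} Put $s_0:=0$ and, for $j\ge1$,
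\[
u_j:=1+\frac{s_{j-1}}a,\qquad s_j:=s_{j-1}+\frac{u_j}a,\qquad\delta_j:=\frac{u_j}{as_j},\qquad I_j:=[s_{j-1}^2,s_j^2).
\]
Then $u_j=(1+a^{-2})^{j-1}$, $s_j\ge j/a$ and $1/\delta_j=\sum_{l=0}^{j-1}(1+a^{-2})^{-l}$. So $\delta_j$ is decreasing, and
\begin{equation}\label{eq:delta}
\frac1{2a^2}\le\delta_j\le\frac1j+\frac1{a^2}.
\end{equation}
Let $J$ be the first index with $s_J^2\ge n_0$. Then $J\le a^3$. From now on, all indices are at most $J$.

The block $I_j$ has length at most $3u_j^2$. So some $t_j\in I_j$ satisfies $G(I_j)\le4u_j^2\,G[t_j,t_j+1)$. Define $z_1:=2a$ and
\[
z_j:=\min\Big\{2a,\ \frac{-\log G[t_j,t_j+1)}{\sqrt{t_j}}\Big\}\quad(j\ge2),\qquad S:=\sum_{j=1}^J\Psi(z_j).
\]
The event $\{B_{t_j}>-\log G[t_j,t_j+1)\}$ is contained in $\Theta$, so $a\le z_j\le2a$. Since $z_j\sqrt{t_j}\ge z_js_j-2u_j$ and $4u_j^2\le e^{2u_j}$,
\begin{equation}\label{eq:mass}
G(I_j)\le\exp(4u_j-z_js_j).
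\end{equation}
This also holds for $j=1$, because $G(I_1)\le1$.

\emph{Step 3: a bound for pairs.} For $i<j$ put $\eta_{ij}:=\min\{1,(j-i-1)\delta_i\}$. Let $t>0$ and $t'$ lie in the closures of $I_i$ and $I_j$, respectively. The correlation $\chi$ of $B_t$ and $B_{t'}$ satisfies
\[
\chi\le\frac{s_i}{s_{j-1}}\le\frac1{1+(j-i-1)\delta_i},\qquad\text{so}\qquad1-\chi\ge\frac{\eta_{ij}}2 .
\]
We have $(1+\eta/8)(1-\eta/20)\ge1+\eta/16$ for $0\le\eta\le1$. Thus \eqref{eq:biv} and \eqref{eq:mills} give
\begin{equation}\label{eq:pair}
\QQ\Big(\frac{B_t}{\sqrt t}\ge\big(1-\tfrac{\eta_{ij}}{20}\big)z_i,\ \frac{B_{t'}}{\sqrt{t'}}\ge\big(1-\tfrac{\eta_{ij}}{20}\big)z_j\Big)\le w_{j-i}\big(\Psi(z_i)+\Psi(z_j)\big).
\end{equation}
Here, by \eqref{eq:delta}, we can take
\[
w_l:=\exp\Big(-\frac1{16}\min\Big\{a^2,\frac{l-1}2\Big\}\Big),\qquad\text{and}\qquad\sum_{l=1}^Jw_l\le C+a^3e^{-a^2/16}\le C .
\]

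\emph{Step 4: $S\le C\Psi(a)$.} Let $X$ count the indices $j\ge2$ with $B_{t_j}>z_j\sqrt{t_j}$. By \eqref{eq:pair}, $\EE^\QQ[X^2]\le C\,\EE^\QQ[X]$. The Cauchy--Schwarz inequality then gives $\EE^\QQ[X]\le C\,\QQ(X>0)$. Each of the counted events is either contained in $\Theta$ or has probability $\Psi(2a)$. Therefore
\[
S=\Psi(2a)+\EE^\QQ[X]\le C\big(\Psi(a)+J\Psi(2a)\big)\le C\Psi(a).
\]

\emph{Step 5: no block is large, and few are moderately large.} Put
\[
B_j^*:=\sup_{I_j}B,\qquad Y_j:=\frac{B_j^*-z_js_j}{u_j}.
\]
By \eqref{eq:mass},
\begin{equation}\label{eq:block}
\int_{I_j}e^BdG\le\exp\big(u_j(Y_j+4)\big).
\end{equation}
Let $E_*$ be the event that $B_j^*\ge(z_j-4/a)s_j$ for some $j$. The reflection principle and \eqref{eq:mills} give $\QQ(E_*)\le2e^{12}S$. Outside $E_*$, the right-hand side of \eqref{eq:block} is at most $\exp(4u_j-4s_j/a)\le e^4$ for every $j$.

Put $m(k):=4+2\log k$, and let $E_k$ be the event that $Y_j\ge-m(k)$ for at least $k$ indices $j$. We claim that, for a large absolute integer $k_0$,
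\begin{equation}\label{eq:many}
\QQ\Big(\bigcup_{k\ge k_0}E_k\Big)\le CS .
\end{equation}
On $E_k$, let $i$ be the median and $j$ the largest of these indices. Then $\ell_{ij}:=\min(i,j-i)\ge k/3$. So the union in \eqref{eq:many} is contained in the union of the events
\[
E_{ij}:=\{Y_i\ge-m_{ij},\ Y_j\ge-m_{ij}\},\qquad m_{ij}:=m(3\ell_{ij}),
\]
over the pairs $i<j$ with $\ell_{ij}\ge k_0/3$.

Fix such a pair. Since $m$ grows logarithmically and $\ell_{ij}\le a^3$, for large $k_0$ and $a_0$ we have
\[
m_{ij}\le\frac{j-i-1}{20},\qquad m_{ij}\Big(\frac1i+\frac1{a^2}\Big)\le\frac1{20}.
\]
By \eqref{eq:delta}, it follows that $m_{ij}\delta_j\le m_{ij}\delta_i\le\eta_{ij}/20$. On $E_{ij}$ we therefore have, for $l\in\{i,j\}$,
\[
B_l^*\ge(z_l-m_{ij}a\delta_l)s_l\ge\big(1-\tfrac{\eta_{ij}}{20}\big)z_ls_l=:b_l .
\]
Next,
\[
\QQ(B_i^*\ge b_i,\ B_j^*\ge b_j)\le2\,\QQ(B_i^*\ge b_i,\ B_{s_j^2}\ge b_j)\le4\,\QQ(B_{s_i^2}\ge b_i,\ B_{s_j^2}\ge b_j).
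\]
The first inequality is reflection inside block $j$. For the second, condition on the path up to the first time in the closure of $I_i$ at which $B\ge b_i$. The remaining increment up to $s_i^2$ is nonnegative with probability at least $1/2$, and the conditional probability of $\{B_{s_j^2}\ge b_j\}$ is increasing in this increment. Now \eqref{eq:pair} gives $\QQ(E_{ij})\le4w_{j-i}(\Psi(z_i)+\Psi(z_j))$. Summing over the pairs proves \eqref{eq:many}.

\emph{Step 6: conclusion.} Suppose that neither $E_*$ nor any $E_k$ with $k\ge k_0$ occurs. Order the blocks by decreasing $Y_j$. Each of the first $k_0$ blocks contributes at most $e^4$. For $k>k_0$, the $k$-th block has $Y_j<-m(k)$. By \eqref{eq:block} and $u_j\ge1$, it contributes at most $k^{-2}$. Thus
\[
\int_{[0,n_0)}e^BdG\le k_0e^4+1 .
\]
Combining this with \eqref{eq:far} and Steps 4 and 5, we obtain
\[
\QQ\Big(\int_{[0,\infty)}e^BdG>k_0e^4+2\Big)\le C\Psi(a)=C\,\QQ(\Theta).\qedhere
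\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{AJ} \textsc{Aksamit, A. and Jeanblanc, M.}: \textit{Enlargement of Filtration with Finance in View}, Springer, (2017).

\bibitem{AR} \textsc{Asmussen, S. and Rojas-Nandayapa, L.}: Asymptotics of sums of lognormal random variables with Gaussian copula, \textit{Statistics \& Probability Letters} \textbf{78}, (2008), 2709--2714.

\bibitem{AE} \textsc{Aubin, J.-P. and Ekeland, I.}: Estimates of the duality gap in nonconvex optimization, \textit{Mathematics of Operations Research} \textbf{1}, (1976), 225--245.

\bibitem{AP} \textsc{Aumann, R. J. and Perles, M.}: A variational problem arising in economics, \textit{Journal of Mathematical Analysis and Applications} \textbf{11}, (1965), 488--503.

\bibitem{BY} \textsc{Bayraktar, E. and Young, V. R.}: Optimally investing to reach a bequest goal, \textit{Insurance: Mathematics and Economics} \textbf{70}, (2016), 1--10.

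\bibitem{BEJM} \textsc{Blanchet-Scalliet, C., El Karoui, N., Jeanblanc, M. and Martellini, L.}: Optimal investment decisions when time-horizon is uncertain, \textit{Journal of Mathematical Economics} \textbf{44}, (2008), 1100--1113.

\bibitem{BP} \textsc{Bouchard, B. and Pham, H.}: Wealth-path dependent utility maximization in incomplete markets, \textit{Finance and Stochastics} \textbf{8}, (2004), 579--603.

\bibitem{Bro} \textsc{Browne, S.}: Survival and growth with a liability: optimal portfolio strategies in continuous time, \textit{Mathematics of Operations Research} \textbf{22}, (1997), 468--493.

\bibitem{CCP} \textsc{Campbell, S., Capponi, A. and Parashar, A.}: Portfolio choice with competing precautionary and accumulation goals, arXiv:2606.03158, (2026).

\bibitem{Car} \textsc{Carpenter, J. N.}: Does option compensation increase managerial risk appetite?, \textit{The Journal of Finance} \textbf{55}, (2000), 2311--2331.

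\bibitem{Dai} \textsc{Dai, M., Kou, S., Qian, S. and Wan, X.}: Nonconcave utility maximization with portfolio bounds, \textit{Management Science} \textbf{68}, (2022), 8368--8385.

\bibitem{DNS} \textsc{Dehm, C., Nguyen, T. and Stadje, M.}: Non-concave expected utility optimization with uncertain time horizon, arXiv:2005.13831, (2020).

\bibitem{Duf} \textsc{Dufresne, D.}: The distribution of a perpetuity, with applications to risk theory and pension funding, \textit{Scandinavian Actuarial Journal}, (1990), 39--79.

\bibitem{Liu} \textsc{Liu, J.}: Tail approximations of integrals of Gaussian random fields, \textit{The Annals of Probability} \textbf{40}, (2012), 1069--1104.

\bibitem{Mer} \textsc{Merton, R. C.}: Optimum consumption and portfolio rules in a continuous-time model, \textit{Journal of Economic Theory} \textbf{3}, (1971), 373--413.

\bibitem{Pic} \textsc{Pickands, J.}: Upcrossing probabilities for stationary Gaussian processes, \textit{Transactions of the American Mathematical Society} \textbf{145}, (1969), 51--73.

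\bibitem{QY} \textsc{Qian, S. and Yang, C.}: Non-concave utility maximization with transaction costs, arXiv:2307.02178, (2023).

\bibitem{Rei} \textsc{Reichlin, C.}: Utility maximization with a given pricing measure when the utility is not necessarily concave, \textit{Mathematics and Financial Economics} \textbf{7}, (2013), 531--556.

\bibitem{Ric} \textsc{Richard, S. F.}: Optimal consumption, portfolio and life insurance rules for an uncertain lived individual in a continuous time model, \textit{Journal of Financial Economics} \textbf{2}, (1975), 187--203.

\bibitem{Yaa} \textsc{Yaari, M. E.}: Uncertain lifetime, life insurance, and the theory of the consumer, \textit{The Review of Economic Studies} \textbf{32}, (1965), 137--150.

\end{thebibliography}
\end{document}
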